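\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.55cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rexp}{\mathbb{R}_{\exp}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Time-Uniform Trajectory Approximation for Chaotic Systems with Additive Noise: Exact State Recursion or Memorisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much memory a recurrent network needs to follow a chaotic random dynamical system for all time. The systems are stationary and ergodic, of the form $X_t=g(X_{t-1})+U_t$, with i.i.d.\ inputs that have a density. Chaos means that trajectories under a common input separate on average. The network sees the inputs and the initial state, may change and grow with time, and may use any operations from an o-minimal structure. This covers ReLU, tanh, LSTM and GRU cells with arbitrary real weights. For analytic nondegenerate $g$ we prove a dichotomy. Either those operations define $g$ exactly, piece by piece and almost everywhere, and then the state dimension of the system suffices; or every network with error below a fixed threshold has a state dimension that grows at least linearly in time. For networks built from arithmetic, comparisons, $\exp$ and $\log$, the least state dimension at time $t$ is exactly $t$ for $X_t=3\sin X_{t-1}+U_t$ with standard Gaussian inputs, and exactly $t+1$ for the noisy standard map. For bounded analytic scalar maps with Gaussian inputs, we characterise approximability with sublinear memory without assuming chaos.
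\end{abstract}

\section{Introduction}

On a finite time interval, a recurrent neural network (RNN) can approximate the trajectories of very general state-space models \cite{SZ}. The choice of activation function matters little, since the underlying feedforward theorems hold for almost any choice \cite{Hornik,LLPS}.

On an infinite interval, the standard results for driven systems ask the target to forget its past. Fading memory is used in \cite{BC,GrO}, and incremental stability in \cite{HR}. In \cite{GoO} the target is a function of the past of a stationary input; see \cite{OR} for a recent treatment of such properties. Bishop \cite{Bishop} considers random dynamical systems that contract on average, and approximates their trajectories in $L^p$, uniformly in time.

Two feedback structures appear in \cite{Bishop}. The first is \textit{state recursion}: the network iterates an approximation of the true map, and contraction keeps the errors from accumulating. The second is \textit{memorisation}: the network stores every input, which needs no contraction but takes a state that grows with the horizon. That article raises the comparison of the two structures, the necessity of contraction, and the extension to other activations. It also gives an unstable example in which a particular approximation fails.

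Failure of one approximation says little about the others. A network need not imitate the system in its own coordinates. It can keep unresolved inputs in extra registers, refine old estimates later, and draw on the infinitely many digits of its weights. A chaotic scalar system has only one number to remember, so one might expect some such scheme to succeed with a moderate amount of memory.

This article shows that, for chaotic systems with additive noise, \textbf{there is no intermediate order of memory between exact state recursion and memorisation}. The networks may use any operations from an o-minimal structure. The inputs are i.i.d.\ with a density, and the system is stationary and ergodic. The results are as follows.
\begin{itemize}
\item For an expansive system with an analytic nondegenerate map, time-uniform approximation with sublinear memory is possible if and only if the map is almost everywhere piecewise definable from the operations of the network (Theorem \ref{thm:main}).
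\item For an expansive $C^1$ system in dimension $d$ whose Jacobian is almost everywhere invertible and nowhere definable, the network needs at least $t+d-1$ real registers at \emph{every} time $t\geq1$ (Theorem \ref{thm:sharp}). Explicit systems attain this bound (Corollaries \ref{cor:sine} and \ref{cor:standard}).
\item A bounded analytic scalar system with Gaussian inputs can be approximated with sublinear memory if and only if it synchronises or its map is almost everywhere piecewise definable (Theorem \ref{thm:scalar}).
\item No countable collection of activations that generates an o-minimal structure is universal on infinite horizons with sublinear memory (Corollary \ref{cor:generic}).
\end{itemize}

Earlier negative results for RNNs concern other obstacles. Chaos causes exploding gradients in training \cite{MMD}. Approximation that is stable under perturbation of the weights forces decaying memory \cite{WLL}. A state with few bits cannot copy a long string \cite{JBKM}. The lower bounds here assume nothing about training, stability or precision. Related ideas from realisation theory and model theory are discussed in Section \ref{sec:discussion}, after the proof.

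\section{Dynamical Systems}\label{sec:systems}

Let $\X=\R^d/\Gamma$, where $\Gamma$ is a discrete subgroup of $\R^d$. Thus $\X$ is a Euclidean space, a cylinder or a torus. Write $\|x-x'\|$ for the distance in $\X$. Let $g:\R^d\to\R^d$ be a $C^1$ map that descends to $\X$, and consider
\begin{equation}\label{eq:system}
X_t\,=\,g(X_{t-1})+U_t,\qquad t\geq1 .
\end{equation}
We compute in $\R^d$ and measure errors in $\X$. The trajectory from $x$ is denoted by $X_t^x$.

The following assumptions hold throughout. The inputs $U_t$ are independent and identically distributed, with a Lebesgue density on $\R^d$. The initial state is independent of them. Its law $\mu$ on $\X$ is invariant and ergodic for the Markov chain \eqref{eq:system}, and has a finite $p$-th moment for a fixed $p\geq1$. Invariance implies that $\mu$ is absolutely continuous. Null sets are Lebesgue null sets unless another measure is named.

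A real-analytic $g$ is called \textit{nondegenerate} if $\det Dg\not\equiv0$, and there is no subspace $L\neq\{0\}$ on which $Dg(x)$ acts as a map $L\to L$ that is independent of $x$. In dimension one this says that $g$ is not affine.

\subsection{Expansive Random Dynamical Systems}

The system is called \textit{$p$-expansive}, with constant $\Delta>0$, if for $\mu$-almost every $x$, and all but countably many $x'$,
\begin{equation}\label{eq:expansive}
\liminf_{T\to\infty}\ \frac1T\sum_{t=1}^T\E\big[\|X_t^x-X_t^{x'}\|^p\big]\,\geq\,\Delta^p .
\end{equation}
Both trajectories receive the same inputs. This is the meaning of chaos in this article, and it is an opposite of the exponential $p$-contractivity in \cite{Bishop}. The countable exceptional set allows $g$ to fold the space.

Ergodicity of the motion of two distinct points is known to follow from a positive Lyapunov exponent under suitable irreducibility hypotheses \cite{BS,BCG}. We will only need the two criteria below. They use the standard methods of that subject, and are proved in Appendices \ref{app:volume} and \ref{app:scalar}.

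\subsection{Example: Volume-Preserving Systems}

\begin{lemma}\label{lem:volume}
Let $\X$ be a torus of dimension $d\geq2$, and let $g$ preserve Haar measure. Suppose there is a $k$ such that, for all $x\neq x'$ in $\X$, the map $(U_1,\ldots,U_k)\mapsto(X_k^x,X_k^{x'})$ has rank $2d$ almost everywhere. Then Haar measure is ergodic, and for all $x\neq x'$ the sequence $(X_t^x,X_t^{x'})$ is almost surely equidistributed in $\X^2$. In particular, the system is $p$-expansive.
\end{lemma}

\subsection{Example: Scalar Systems with Gaussian Inputs}\label{sec:scalarsys}

Let $\X=\R$, let $g$ be bounded, real-analytic and nonconstant, and let $U_t\sim\mathcal N(0,\varsigma^2)$ with $\varsigma>0$. Doeblin's condition holds. So there is a unique invariant law $\mu$, and it is ergodic, equivalent to Lebesgue measure, and has all moments. Let $X_0'$ be an independent copy of $X_0$, and drive $X_t'$ with the same inputs as $X_t$. Put
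\begin{equation}\label{eq:floor}
e_*^2\,:=\,\lim_{k\to\infty}\E\big[\mathsf{Var}(X_k\,|\,U_1,\ldots,U_k)\big]\,=\,\tfrac12\lim_{k\to\infty}\E\big[|X_k-X_k'|^2\big].
\end{equation}
The sequence is nonincreasing by stationarity. The system \textit{synchronises} if $e_*=0$.

\begin{lemma}\label{lem:scalar}
Such a system either synchronises or is $2$-expansive with constant $\Delta=\sqrt2\,e_*$. If $g$ is periodic and $\lambda:=\int\log|g'|\,d\mu>0$, then it does not synchronise.
\end{lemma}

\section{Recurrent Neural Network Architectures}\label{sec:networks}

Fix a collection of real functions, to be thought of as the available activations. A set or map is \textit{definable} if it is described by a first-order formula in these functions, the field operations, inequalities and arbitrary real constants. The resulting structure $\mathcal R$ is \textit{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. We assume this throughout. Its use for neural networks goes back to \cite{MS}, and the facts needed here are listed in Appendix \ref{app:omin}.

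The main example is $\Rexp$, generated by the exponential function. It contains every cell built from arithmetic, roots, comparisons, $\exp$ and $\log$. These include cells of any depth and width with ReLU, logistic, tanh or softplus activations, LSTM and GRU cells, softmax attention and layer normalisation.

A map is \textit{piecewise definable} if its domain is a countable union of Borel sets, on each of which it agrees with a definable map. This class is closed under composition and under fixing some of the arguments. It also allows rounding, and loops that stop after an input-dependent number of steps.

A \textit{network} is a recursion
\begin{equation}\label{eq:network}
H_t\,=\,\Phi_t(H_{t-1},U_t)\,\in\,\mathbb N\times\R^{n_t},\qquad \widehat X_t\,=\,\Psi_t(H_t)\,\in\,\X ,
\end{equation}
with piecewise definable cells $\Phi_t$ and Borel readouts $\Psi_t$. The initial state $H_0$ may depend on $X_0$ in any way, provided that $(X_0,H_0)$ is independent of the inputs. The number $n_t$ of real registers is the \textit{memory} at time $t$. The integer coordinate provides unlimited digital storage, which is not counted. An ordinary RNN, such as those in \cite{Bishop}, has one fixed definable cell and constant $n_t$.

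The \textit{time-uniform error} is $\sup_{t\geq0}\E[\|\widehat X_t-X_t\|^p]^{1/p}$. Our upper bounds concern this quantity. Our lower bounds hold even for the smaller quantity
\begin{equation}
\err\,:=\,\liminf_{T\to\infty}\Big(\frac1T\sum_{t=1}^T\E\big[\|\widehat X_t-X_t\|^p\big]\Big)^{1/p}.
\end{equation}

\subsection{State Recursion versus Memorisation}\label{sec:versus}

Memorisation is always available. Start from $H_0=(X_0,g(X_0))$ and keep
\begin{equation}\label{eq:memorise}
H_t\,=\,(X_1,U_2,\ldots,U_t),\qquad n_t=dt .
\end{equation}
The cells are affine, and $X_t$ is a function of $H_t$. At each time this function can be approximated in $L^p$ by a ReLU network \cite[Theorem 1]{Hornik}. Hence any positive time-uniform error is attainable with memory $dt$. This is the idea of \cite[Appendix B]{Bishop}, with the storage allowed to grow.

For state recursion, the relevant quantity is the part of the space on which $g$ cannot be computed exactly. Let $\varphi$ be $g$ or $Dg$. Among countable unions of sets $\{\varphi=\psi\}$ with $\psi$ definable, choose one of largest Gaussian measure. Its complement is the \textit{transcendence set} $\T(\varphi)$. Thus $\varphi$ is piecewise definable outside $\T(\varphi)$, while any definable map agrees with $\varphi$ only on a null subset of $\T(\varphi)$. These properties determine the set up to a null set.

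Since $g(x+\gamma)-g(x)$ is constant in $x$ for each $\gamma\in\Gamma$, we may take $\T(\varphi)$ to be $\Gamma$-invariant. Put
\begin{equation}
\beta\,:=\,\mu(\T(g)).
\end{equation}
Then $\beta=0$ says that $g$ is piecewise definable on a set of full $\mu$-measure.

\section{The Memory Needed for Time-Uniform Trajectory Approximation}

The main result is the following dichotomy.

\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:system} under the standing assumptions of Section \ref{sec:systems}, and networks \eqref{eq:network} over any o-minimal structure.
\begin{enumerate}
\item[(i)] Suppose $\beta=0$. For every $\epsilon>0$ there is a network with time-uniform error at most $\epsilon$ and memory $n_t=d$. It has the form $H_t=g_t(H_{t-1})+U_t$, with each $g_t$ definable.
\item[(ii)] Suppose $\beta>0$, the map $g$ is analytic and nondegenerate, and the system is $p$-expansive with constant $\Delta$. Then every network with $\err<\Delta/2$ satisfies
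\begin{equation}
\liminf_{t\to\infty}\ \frac{n_t}{t}\ \geq\ \frac{\beta}{d+1}.
\end{equation}
\end{enumerate}
If $\X=\R^d$ and $p=2$, then $\Delta/2$ may be replaced by $\Delta/\sqrt2$.
\end{theorem}

The threshold in (ii) depends only on the system. So RNNs of fixed size cannot get below it, however large they are. When the Jacobian is nowhere definable, there is a bound at every single time, and analyticity is not needed.

\begin{theorem}\label{thm:sharp}
In the same setting, suppose $g$ is $C^1$ with $\det Dg\neq0$ almost everywhere, $\mu(\T(Dg))=1$, and the system is $p$-expansive with constant $\Delta$. Then every network with $\err<\Delta/2$ satisfies
\begin{equation}
n_t\,\geq\,t+d-1\qquad\text{for all }t\geq1 .
\end{equation}
If $\X=\R^d$ and $p=2$, then $\Delta/2$ may be replaced by $\Delta/\sqrt2$.
\end{theorem}

The lower bounds are proved in two steps. First, a definable summary of the inputs with too few coordinates leaves a continuum of possible values for the state. Second, expansivity turns this uncertainty, however small, into an error of fixed size.

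\subsection{The Input History Cannot Be Compressed}

\begin{lemma}\label{lem:compress}
Let $g$ be $C^1$ with $\det Dg\neq0$ almost everywhere. Fix $m\geq1$ and $x_0\in\R^d$. For $u=(u_1,\ldots,u_m)\in\R^{dm}$ put $x_j=g(x_{j-1})+u_j$. Let $h:\R^{dm}\to\R^n$ be definable, and let $B$ be a Borel set such that $x_m$ takes only countably many values on $B\cap h^{-1}(a)$, for each $a$. Then, for almost every $u\in B$,
\begin{equation}\label{eq:count1}
n\ \geq\ d+\#\{1\leq j<m\,:\,x_j\in\T(Dg)\}.
\end{equation}
If $g$ is analytic and nondegenerate, then also, for almost every $u\in B$,
\begin{equation}\label{eq:count2}
n\ \geq\ d+\frac1{d+1}\,\#\{1\leq j<m-d\,:\,x_j\in\T(g)\}.
\end{equation}
\end{lemma}

The idea is that a definable relation cannot single out a transcendental map. A relation between $h$ and the true dynamics must therefore survive certain changes to the values of $g$ and $Dg$, made separately at each time. Each such change imposes a new linear condition on the kernel of $Dh$.

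\begin{proof}
The map $u\mapsto(x_1,\ldots,x_m)$ is a $C^1$ diffeomorphism with Jacobian determinant one. So null sets are the same in both sets of variables.

\textbf{A relation between derivatives}: Put $A_j=Dg(x_j)$. For $v\in\R^{dm}$ define
\begin{equation}\label{eq:xi}
\xi_1=v_1,\qquad \xi_{j+1}=A_j\xi_j+v_{j+1}\quad(1\leq j<m).
\end{equation}
The map $v\mapsto\xi$ is a linear isomorphism, and $\xi_m$ is the derivative of $x_m$ in the direction $v$. We claim that for almost every $u\in B$,
\begin{equation}\label{eq:relation}
h\text{ is differentiable at }u,\quad\text{and}\quad Dh(u)v=0\ \Longrightarrow\ \xi_m=0 .
\end{equation}
By (O2) in Appendix \ref{app:omin}, $h$ is $C^1$ with locally constant rank outside a closed null set. The rank theorem gives local coordinates $(a,b)$ in which the fibres of $h$ are the slices with $a$ constant. On each slice, $B$ is covered by countably many level sets of $x_m$. The derivative of a $C^1$ function vanishes almost everywhere on each of its level sets. Hence $\partial_bx_m=0$ almost everywhere on $B$, by Fubini's theorem. This is \eqref{eq:relation}.

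\textbf{Definable hulls}: Let $J(x)=(x,g(x),Dg(x))$. It takes values in $\R^{2d+d^2}$, whose coordinates we write as $(x,y,A)$. We partition $\R^d$, up to a null set, into countably many Borel sets $Q$. Each comes with a definable $C^r$ manifold $M$, where $r=2d+d^2+1$, such that $J(Q)\subseteq M$ and
\begin{equation}\label{eq:hull}
Q\cap J^{-1}(Z)\text{ is null whenever $Z$ is definable and }\dim Z<\dim M .
\end{equation}
To do so, let $Q_0$ be any Borel set of positive measure. Choose a definable $M$ of least dimension for which $Q=Q_0\cap J^{-1}(M)$ has positive measure. By (O2) we may take $M$ to be a $C^r$ manifold, and minimality gives \eqref{eq:hull}. A maximal disjoint family of such sets $Q$ is countable and covers almost all of $\R^d$.

Take any $m$ of these pairs $(Q_j,M_j)$, and put $\mathbf M=M_1\times\cdots\times M_m$. For $x\in Q_1\times\cdots\times Q_m$ write $\mathbf J(x)=(J(x_1),\ldots,J(x_m))$. We will use the following property:
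\begin{quote}
(G) If $S\subseteq\mathbf M$ is definable, then for almost every $x\in\prod_jQ_j$ with $\mathbf J(x)\in S$, the point $\mathbf J(x)$ lies in the interior of $S$ relative to $\mathbf M$.
\end{quote}
The set $S$ minus its relative interior has dimension less than $\dim\mathbf M$. It therefore suffices to show that $\mathbf J(x)\notin Z$ almost everywhere, for each definable $Z\subseteq\mathbf M$ of smaller dimension. For $m=1$ this is \eqref{eq:hull}. For $m>1$, consider the points of $M_1$ over which the fibre of $Z$ has dimension $\dim(M_2\times\cdots\times M_m)$. By (O3) they form a definable set of dimension less than $\dim M_1$, which $J(x_1)$ avoids for almost every $x_1\in Q_1$. Induction and Fubini's theorem prove (G).

\textbf{Tangent vectors}: For each pair $(Q,M)$ and almost every $x\in Q$, the tangent space of $M$ at $J(x)$ has the following properties. Its elements are written $(\dot x,\dot y,\dot A)$.
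\begin{enumerate}
\item[(a)] Every value of $\dot x\in\R^d$ occurs.
\item[(b)] If $x\in\T(Dg)$, there is a vector with $\dot x=0$ and $\dot A\neq0$. If $x\in\T(g)$, there is one with $\dot x=0$ and $\dot y\neq0$.
\item[(c)] If $g$ is $C^2$, the space contains $(b,\,Dg(x)b,\,D^2g(x)b)$ for every $b\in\R^d$.
\end{enumerate}
Property (a) is Sard's theorem for the projection of $M$ to the $x$-coordinate.

For (b), let $S\subseteq M$ be the definable set where this projection is a submersion and $\dot x=0$ implies $\dot A=0$. Near an interior point of $S$, the coordinate $A$ is constant along the local fibres of the projection. So on the intersection of $M$ with a small ball, $A$ is a function of $x$, and this function is definable. Countably many such balls cover the interior of $S$. Hence the points $x\in\T(Dg)$ with $J(x)$ interior to $S$ form a null set. By (G) with $m=1$, so do the points $x\in Q\cap\T(Dg)$ with $J(x)\in S$. The argument for $y$ is identical.

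For (c), compose a local defining function of $M$ with the $C^1$ map $J$. The result vanishes on the part of $Q$ where it is defined, so its derivative vanishes almost everywhere there.

\textbf{Varying the dynamics with the input fixed}: There are countably many products $\prod_jQ_j$, so it suffices to treat one. For an arbitrary point $z=(x_j,y_j,A_j)_{j\leq m}$ of $\mathbf M$, define $u(z)$ by
\[
u_1(z)=x_1-g(x_0),\qquad u_j(z)=x_j-y_{j-1}\quad(2\leq j\leq m).
\]
Let $S$ be the set of $z\in\mathbf M$ for which \eqref{eq:relation} holds, with $u=u(z)$ and with the coordinates $A_j$ of $z$ used in \eqref{eq:xi}. This set is definable, because $g$ enters only through the constant $g(x_0)$.

By (G), for almost every $u\in B$ whose trajectory $x$ lies in $\prod_jQ_j$, the point $z^*=\mathbf J(x)$ is interior to $S$. Fix such a $u$, at which also (a)--(c) hold and all the $A_j$ are invertible. By (a), the map $z\mapsto u(z)$ is a submersion at $z^*$. Its fibre through $z^*$ is therefore locally a manifold, with tangent space given by
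\begin{equation}\label{eq:fibre}
\dot x_1=0,\qquad \dot x_{j+1}=\dot y_j\quad(1\leq j<m).
\end{equation}
The space $K=\ker Dh(u)$ does not change along this fibre. Thus, for each fixed $v\in K$, we have $\xi_m=0$ at all points of the fibre near $z^*$. Differentiating \eqref{eq:xi} along the fibre gives
\begin{equation}\label{eq:constraint}
\sum_{i=1}^{m-1}A_{m-1}\cdots A_{i+1}\,\dot A_i\,\xi_i\,=\,0\qquad\text{for all }v\in K,
\end{equation}
for every tangent vector of $\mathbf M$ at $z^*$ that satisfies \eqref{eq:fibre}.

\textbf{Counting conditions}: Call an index $l<m$ \textit{leading} if some such tangent vector has $\dot A_i=0$ for $i<l$ and $\dot A_l\neq0$. The coefficient of $\xi_l$ in \eqref{eq:constraint} is then nonzero. A suitable row gives a linear form in $\xi$ that vanishes for $v\in K$ and whose first nonzero block is the $l$-th. The $d$ coordinates of $\xi_m$ also vanish for $v\in K$. These forms are in echelon position, so
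\begin{equation}\label{eq:leading}
n\ \geq\ \operatorname{codim}K\ \geq\ d+\#\{\text{leading indices}\}.
\end{equation}

Suppose $j<m$ and $x_j\in\T(Dg)$. Take the zero vector in the factors before $j$, and the first vector from (b) in factor $j$. Use (a) to solve \eqref{eq:fibre} in the later factors. This shows that $j$ is leading, and proves \eqref{eq:count1}.

Now let $g$ be analytic and nondegenerate, and suppose $j<m-d$ and $x_j\in\T(g)$. In factor $j$ take a vector $(0,b,\dot A_j)$ with $b\neq0$, chosen in terms of $x_j$ alone. Take zero in the earlier factors, and continue with the vectors in (c). Then
\begin{equation}\label{eq:later}
\dot A_{j+i}\,=\,D^2g(x_{j+i})\big[Dg(x_{j+i-1})\cdots Dg(x_{j+1})\,b\big],\qquad i\geq1 .
\end{equation}
Let $L_k$ be the space of vectors $b$ for which the right side vanishes identically in $x_{j+1},x_{j+2},\ldots$, for all $1\le i\leq k$. These spaces decrease from $L_0=\R^d$. Moreover, $b\in L_{k+1}$ if and only if $Dg(\cdot)b$ is a constant vector belonging to $L_k$. By nondegeneracy, $L_{k+1}=L_k$ forces $L_k=\{0\}$. Hence $L_d=\{0\}$.

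For our $b\neq0$, one of the first $d$ expressions \eqref{eq:later} is therefore a nonzero analytic function, and so is nonzero almost everywhere. By Fubini's theorem, outside a further null set of inputs, one of $j,\ldots,j+d$ is leading. Each leading index arises in this way from at most $d+1$ values of $j$. Now \eqref{eq:leading} gives \eqref{eq:count2}.
\end{proof}

\subsection{From Uncertainty to Error}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and Theorem \ref{thm:sharp}]
Fix a network and a time $m\geq1$. Let $\nu$ be the conditional law of $X_m\in\X$ given $\mathcal G=\sigma(X_0,H_0,H_m)$. Let $\alpha_m$ be the probability that $X_m$ is an atom of $\nu$.

Fix the value of $(X_0,H_0)$. Then $H_m$ is a piecewise definable function of the first $m$ inputs, which still have a density. Split the set of inputs for which $X_m$ is an atom of $\nu$ into countably many Borel sets $B$, on each of which the integer part of $H_m$ is constant and the real part agrees with a definable map $h$. A probability measure has countably many atoms, and $\Gamma$ is countable. So each pair $(B,h)$ satisfies the hypothesis of Lemma \ref{lem:compress}, with $n=n_m$.

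Under the hypotheses of Theorem \ref{thm:sharp}, every $X_j$ lies in $\T(Dg)$ almost surely. By \eqref{eq:count1},
\begin{equation}\label{eq:alpha1}
n_m<m+d-1\quad\Longrightarrow\quad\alpha_m=0 .
\end{equation}
Under the hypotheses of Theorem \ref{thm:main}(ii), inequality \eqref{eq:count2} gives
\begin{equation}\label{eq:alpha2}
\alpha_m\ \leq\ \PP\big(\#\{1\leq j<m-d:X_j\in\T(g)\}\leq(d+1)\,n_m\big).
\end{equation}
By the ergodic theorem the count is $\beta m+o(m)$ almost surely. So $\alpha_m\to0$ along a subsequence if $\liminf n_m/m<\beta/(d+1)$. For either theorem, failure of the asserted memory bound therefore implies $\inf_m\alpha_m=0$.

Draw $X_m'$ from $\nu$, conditionally independently of everything else given $\mathcal G$. Continue it by \eqref{eq:system} with the inputs $U_{m+1},U_{m+2},\ldots$. Let $\mathcal G'$ be generated by $\mathcal G$ and these later inputs, which are independent of $(\mathcal G,X_m,X_m')$. For $t\geq m$, the output $\widehat X_t$ is $\mathcal G'$-measurable, while $X_t$ and $X_t'$ are conditionally independent and identically distributed given $\mathcal G'$. The triangle inequality gives
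\begin{equation}\label{eq:twocopies}
\E\big[\|X_t-X_t'\|^p\big]\ \leq\ 2^p\,\E\big[\|X_t-\widehat X_t\|^p\big].
\end{equation}
If $\X=\R^d$ and $p=2$, the left side is twice the expected conditional variance, and $2^p$ may be replaced by $2$.

The exceptional set in \eqref{eq:expansive} for $x=X_m$ is almost surely countable. So $X_m'$ belongs to it with probability at most the expected atomic mass of $\nu$, which is $\alpha_m$. By Fatou's lemma,
\[
\liminf_{T\to\infty}\frac1T\sum_{t=m+1}^T\E\big[\|X_t-X_t'\|^p\big]\ \geq\ (1-\alpha_m)\,\Delta^p .
\]
If $\inf_m\alpha_m=0$, then \eqref{eq:twocopies} yields $\err\geq\Delta/2$, or $\err\geq\Delta/\sqrt2$ in the Euclidean case with $p=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\delta>0$. The law of $X_{t-1}$ on $\R^d$ is carried by countably many disjoint Borel sets on which $g$ agrees with definable maps. Keep finitely many of these sets, and approximate them in measure by disjoint finite unions of boxes. This gives a definable $g_t$ with
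\[
\PP\big(g_t(X_{t-1})\neq g(X_{t-1})\big)\,\leq\,2^{-t}\delta .
\]
Put $H_0=X_0$ and $H_t=g_t(H_{t-1})+U_t$. Outside an event $F$ of probability at most $\delta$, we have $H_t=X_t$ for all $t$. Output $H_t$ if $\|H_t\|\leq R$, and $0$ otherwise. Then
\[
\|\widehat X_t-X_t\|\ \leq\ \|X_t\|\,1_{\{\|X_t\|>R\}}+(R+\|X_t\|)\,1_F .
\]
Every $X_t$ has law $\mu$ on $\X$. Taking $R$ large and then $\delta$ small makes the $L^p$ norm at most $\epsilon$, uniformly in $t$.
\end{proof}

\subsection{A Necessary and Sufficient Condition for Scalar Systems}

For the systems of Section \ref{sec:scalarsys}, no assumption of chaos is needed, and the best error can be identified.

\begin{theorem}\label{thm:scalar}
Let $g:\R\to\R$ be bounded, analytic and nonconstant, let $U_t\sim\mathcal N(0,\varsigma^2)$ with $\varsigma>0$, and let $p=2$. The infimum of the time-uniform error over networks with $n_t=o(t)$ is $0$ if $\beta=0$, and is $e_*$ if $\beta>0$. The infimum over networks with bounded $n_t$ is the same. In particular, approximation to every accuracy with sublinear memory is possible if and only if the system synchronises or $g$ is almost everywhere piecewise definable.
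\end{theorem}

\begin{proof}
The case $\beta=0$ is Theorem \ref{thm:main}(i). Let $\beta>0$. If $e_*>0$, the lower bound follows from Lemma \ref{lem:scalar} and Theorem \ref{thm:main}(ii), since $g$ is not affine. If $e_*=0$ it is trivial.

For the upper bound we use a finite window, as in \cite{GoO}. Use \eqref{eq:memorise} up to time $k$. From then on, keep the last $k$ inputs and output the conditional mean of $X_t$ given them. By stationarity, the squared error is at most the $k$-th term of the sequence in \eqref{eq:floor}. Let $k\to\infty$.
\end{proof}

For example, suppose $\mathcal R$ is the real field, so that the networks may use ReLU units, products and quotients. Then $\beta=0$ exactly when $g$ is an algebraic function. Indeed, a polynomial relation between $x$ and $g(x)$ that holds on a set of positive measure holds everywhere.

\section{Discussion}\label{sec:discussion}

For a contractive system, the quality of the map approximation controls the trajectory error \cite{Bishop}. For the systems in Theorem \ref{thm:main}(ii), no quality of map approximation short of equality is enough. What matters is whether $g$ can be expressed through the activations. In the setting of Theorem \ref{thm:sharp}, one missing register at one time already keeps the error above the threshold, whatever the network does afterwards.

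An attention model that retains its whole cache has linear memory, and Theorem \ref{thm:main} does not exclude it. The theorem does exclude every piecewise definable compression of that cache to sublinear size. We do not claim that an attention model with fixed weights attains the upper bound, since the readouts used with \eqref{eq:memorise} change with time.

The bounds do not follow from smoothness and a count of dimensions. An analytic system is itself an analytic recursion with $d$ registers. Discrete time also matters. In continuous time, the sine in a pendulum equation can be removed by adding $\sin\theta$ and $\cos\theta$ to the state, which gives a polynomial system. Corollary \ref{cor:standard} shows that the noisy standard map has no such finite polynomial description, even an approximate one.

Several ingredients have precedents. Passing from a factorisation to an inclusion of kernels, as in \eqref{eq:relation}, is the usual first step in lower bounds for smooth communication \cite{Abelson}. Realisation dimension is related to transcendence degree in Sontag's theory of polynomial systems \cite{Sontag}. Differentiating a relation at a generic point is a standard method in functional transcendence and in proofs of nondefinability \cite{Ax,Bianconi}. The conclusion recalls the internal model principle for linear regulators \cite{FW}, and the nonexistence of finite-dimensional filters \cite{CM}. Those results concern exact regulation or exact computation, whereas here a fixed positive error is allowed.

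The scope has limits. The inputs are independent, additive and have a density, so finite alphabets, such as the fern examples in \cite{Bishop}, are not covered. Expansivity is a hypothesis outside the settings of Lemmas \ref{lem:volume} and \ref{lem:scalar}. We give no bound on the time at which the error becomes large, and do not claim that $\beta/(d+1)$ is optimal. Finally, Theorem \ref{thm:main}(i) uses all definable maps, including implicitly defined ones, so a particular architecture may fail even when $\beta=0$.

\section{Additional Illustrative Examples}

\subsection{A Scalar System That Must Be Memorised}

\begin{corollary}\label{cor:sine}
Consider the stationary system $X_t=3\sin X_{t-1}+U_t$ with $U_t\sim\mathcal N(0,1)$, and networks over $\Rexp$, with $p=2$. Then $e_*>0$. If $n_m<m$ for a single $m\geq1$, then $\err\geq e_*$. With $n_t=t$ for $t\geq1$, any positive time-uniform error is attainable.
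\end{corollary}

\begin{proof}
We have the Fourier series $\log|\cos x|=-\log2-\sum_{k\geq1}(-1)^k\cos(2kx)/k$. The Gaussian input gives $|\E[\cos(2kX_t)]|\leq e^{-2k^2}$. Hence
\[
\lambda\ \geq\ \log\tfrac32-\sum_{k\geq1}\frac{e^{-2k^2}}{k}\ >\ 0.40-0.14\ >\ 0 .
\]
By Lemma \ref{lem:scalar}, the system is $2$-expansive with constant $\sqrt2\,e_*>0$. By (O4), the set $\T(g')$ has full measure. Apply Theorem \ref{thm:sharp} and \eqref{eq:memorise}.
\end{proof}

\subsection{The Noisy Standard Map}

Let $\X=\R^2/(2\pi\mathbb Z)^2$, with Haar measure $\mu$. The standard map may be written as
\begin{equation}\label{eq:standard}
g(a,b)\,=\,(2a-b+\kappa\sin a,\ a).
\end{equation}

\begin{corollary}\label{cor:standard}
Consider \eqref{eq:standard} with any $\kappa\neq0$ and any input density, and networks over $\Rexp$. If $n_m\leq m$ for a single $m\geq1$, then the time averages of the laws of $X_t-\widehat X_t$ converge weakly to Haar measure. The network is thus, on average over time, no better than a constant guess. With $n_t=t+1$ for $t\geq1$, any positive time-uniform error is attainable.
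\end{corollary}

\begin{proof}
The map $g$ is an area-preserving diffeomorphism. We check the hypothesis of Lemma \ref{lem:volume} with $k=4$, using the states $X_t^x=(a_t,b_t)$, $1\leq t\leq4$, as coordinates in place of the inputs. The difference $X_t^{x'}-X_t^x$ has the form $(\delta_t,\delta_{t-1})$, where, modulo $2\pi$,
\[
\delta_{t+1}\,=\,2\delta_t-\delta_{t-1}+\kappa\big(\sin(a_t+\delta_t)-\sin a_t\big).
\]
Here $\delta_t$ depends only on the states before time $t$. If $\delta_t\neq0$, then $\delta_{t+1}$ is a nonconstant analytic function of $a_t$. Since $g$ is injective, $(\delta_1,\delta_0)\neq0$, so $\delta_1=0$ implies $\delta_2=-\delta_0\neq0$. In every case, $\delta_2$ and $\delta_3$ are nonzero almost everywhere, and so are $\partial\delta_3/\partial a_2$ and $\partial\delta_4/\partial a_3$. The map to $(\delta_3,\delta_4,X_4^x)$ therefore has rank four almost everywhere.

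The Jacobian has the entry $2+\kappa\cos a$. So $\T(Dg)$ has full measure, by (O4) and Fubini's theorem. If $n_m\leq m$, then $\alpha_m=0$ by \eqref{eq:alpha1}, and the two copies in Section \ref{sec:proofs} satisfy $X_m\neq X_m'$ almost surely. For each nontrivial character $\chi$ of $\X$,
\[
\big|\E[\chi(X_t-\widehat X_t)]\big|^2\ \leq\ \E\Big[\big|\E[\chi(X_t)\,|\,\mathcal G']\big|^2\Big]\ =\ \E[\chi(X_t-X_t')],\qquad t\geq m .
\]
The time averages of the right side tend to zero by Lemma \ref{lem:volume}. This proves the first claim.

For the last claim, write $U_t=(U_t^1,U_t^2)$. Store the $t+1$ numbers
\[
a_1,\quad U_2^1-b_1,\quad U_3^1-U_2^2,\quad\ldots,\quad U_t^1-U_{t-1}^2,\quad U_t^2,
\]
or $(a_1,b_1)$ when $t=1$. They can be updated by affine cells. They determine $a_1,\ldots,a_t$ in turn, and then $b_t=a_{t-1}+U_t^2$. Conclude as in Section \ref{sec:versus}.
\end{proof}

\subsection{No Countable O-Minimal Family of Activations Is Universal}

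One could escape the last two examples by adding the sine function on a bounded interval to the activations. Another system then takes their place.

\begin{corollary}\label{cor:generic}
Let $\mathcal R$ be an o-minimal structure generated by countably many functions, and let $U_t\sim\mathcal N(0,1)$ and $p=2$. There is a periodic analytic $g:\R\to\R$ with $e_*>0$ such that every network over $\mathcal R$ with $\err<e_*$ has $n_t\geq t$ for all $t\geq1$.
\end{corollary}

\begin{proof}
Let $f(x)=\sum_{k\geq1}e^{-k}(a_k\cos kx+b_k\sin kx)$, with independent coefficients uniform on $[-1,1]$. We show that $\T(f')$ almost surely has full measure.

There are countably many formulas without parameters. So it suffices to treat one definable family of functions $\psi_c$, $c\in\R^q$. Put $N=q+1$. Each $\psi_c$ is $C^{2N}$ outside a finite set. If $f'=\psi_c$ on a set of positive measure, then this set has an accumulation point $x$ near which $\psi_c$ is $C^{2N}$. By Rolle's theorem,
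\[
\big(x,f'(x),\ldots,f^{(2N)}(x)\big)\,=\,\big(x,\psi_c(x),\ldots,\psi_c^{(2N-1)}(x)\big).
\]
As $(x,c)$ varies, the right side ranges over a definable set of dimension at most $q+1<2N$.

Fix the coefficients with $k>N$. The left side is then a diffeomorphism of $\R^{2N+1}$ in the variables $(x,a_1,b_1,\ldots,a_N,b_N)$, because the Wronskian of the functions $\cos kx$, $\sin kx$, $1\le k\leq N$, never vanishes. So the exceptional coefficients lie in the projection to $\R^{2N}$ of finitely many $C^1$ manifolds of dimension less than $2N$. This is a null set.

Fix an $f$ for which $\T(f')$ has full measure, and let $g=\kappa f$ with $\kappa>0$. Modulo $2\pi$, the density of $\mu$ is bounded independently of $\kappa$, and $\log|f'|$ is integrable. Hence $\lambda\geq\log\kappa-C$, which is positive for large $\kappa$. Apply Lemma \ref{lem:scalar} and Theorem \ref{thm:sharp}.
\end{proof}

\appendix

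\section{Properties of O-Minimal Structures}\label{app:omin}

The first three facts hold in every o-minimal expansion of the real field; see \cite[Chapters 3, 4 and 7]{vdD}.
\begin{enumerate}
\item[(O1)] Definable sets and maps are Borel. Relative interiors, sets of differentiability, derivatives, and tangent bundles of definable manifolds are definable.
\item[(O2)] Let $r\geq1$ be finite. A definable set is a finite union of connected definable embedded $C^r$ submanifolds, and its dimension is the largest of their dimensions. A definable subset of such a manifold with empty relative interior has smaller dimension than the manifold. A definable map on $\R^k$ is $C^r$, with locally constant rank, outside a closed definable set of dimension less than $k$. Definable maps do not increase dimension.
\item[(O3)] Let $Z\subseteq\R^k\times\R^l$ be definable, with fibres $Z_a$. The set $W=\{a:\dim Z_a=i\}$ is definable. If it is nonempty, the part of $Z$ lying over it has dimension $\dim W+i$.
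\item[(O4)] The structure $\Rexp$ is o-minimal, and no function definable in it agrees with the cosine on a set of positive measure.
\end{enumerate}
In (O4), o-minimality is Wilkie's theorem \cite{Wilkie}. Definable functions of one variable in $\Rexp$ are analytic outside a finite set \cite{vdDM}. Agreement with the cosine on a set of positive measure would therefore give agreement on an interval. Bianconi \cite{Bianconi} proved that no restriction of the sine to a nonempty open interval is definable in $\Rexp$, even with real parameters. A translation gives the same statement for the cosine.

\section{Proof of Lemma \ref{lem:volume}}\label{app:volume}

Let $P$ be the transition kernel of the pair of trajectories. It preserves Haar measure on $\X^2$. By the rank hypothesis, $P^k(z,\cdot)$ is absolutely continuous for each $z$ off the diagonal.

We check that $P^k\varphi$ is continuous at such a $z$, for every Borel $\varphi:\X^2\to[0,1]$. Let $\eta>0$. After discarding mass at most $\eta$, we may assume that the density of $(U_1,\ldots,U_k)$ is bounded, and supported in a compact set on which the rank is $2d$. By the inverse function theorem, the resulting image measures have densities bounded by a common constant $C$, for all starting points near $z$. Choose a continuous $\psi:\X^2\to[0,1]$ within $\eta/C$ of $\varphi$ in $L^1$. Then $|P^k\varphi-P^k\psi|\leq2\eta$ near $z$, and $P^k\psi$ is continuous. This proves the claim.

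Suppose $P1_I=1_I$ almost everywhere. Then $P^k1_I$ is continuous off the diagonal and takes only the values $0$ and $1$ there. The complement of the diagonal is connected, as $d\geq2$. Hence $I$ is trivial, and Haar measure is ergodic for the pair, and so also for one trajectory. Birkhoff's theorem gives almost sure equidistribution from almost every starting pair. Absolute continuity of $P^k(z,\cdot)$ extends this to every $z$ off the diagonal. \qed

\section{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}

\textbf{The alternative}: Suppose $e_*>0$. Consider the Markov chain of unordered pairs $\{X_t,X_t'\}$, with coordinates the smaller point and the gap $\rho=|X_t-X_t'|$. It is Feller, its laws are tight, and $\rho\leq2\sup|g|$ after one step. Averaging its laws from the initial law $\mu\otimes\mu$ gives an invariant law under which $\rho^2$ has mean $2e_*^2>0$. The diagonal is absorbing, so the normalised restriction $\pi$ of this law to $\{\rho>0\}$ is also invariant.

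Let $\Lambda$ be the group of periods of $g$. It is discrete, and may be $\{0\}$. Call a pair $\{x,x'\}$ \textit{active} if $\delta=g(x')-g(x)\notin\Lambda$. A pair that is not active reaches the diagonal in two steps, so $\pi$ is carried by active pairs. For each $x$, all but countably many $x'$ give an active pair.

For $\delta\notin\Lambda$, the analytic function $q_\delta(z)=g(z+\delta)-g(z)$ is not constant, and $\inf|q_\delta|=0$. Indeed, a failure of either statement would make $g$ unbounded. From an active pair, the gap after two steps is $|q_\delta(X_1)|$ with $X_1$ Gaussian, and the second input translates the pair. So the two-step law is absolutely continuous, with a density that is positive almost everywhere on some strip $\{0<\rho<\eta\}$.

It follows that every invariant law carried by active pairs has a density that is positive almost everywhere on such a strip. No two of them are mutually singular, so $\pi$ is ergodic. Let $G$ be the set of pairs from which the time averages of $\rho^2$ converge almost surely to $\int\rho^2d\pi$. By Birkhoff's theorem, $G$ contains almost every point of some strip $\{\rho<\eta_0\}$.

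The probability of being in this strip after two steps is a positive, lower semicontinuous function of $(g(x),g(x'))$ on the compact square $[-\sup|g|,\sup|g|]^2$. It is therefore bounded below, and the chain almost surely visits the strip at a positive even time. From an active pair, the laws at all positive even times are absolutely continuous. So the visit almost surely occurs in $G$, and every active pair belongs to $G$.

By bounded convergence, the limit in \eqref{eq:expansive} equals $\int\rho^2d\pi$ for every active pair. Integrating against $\mu\otimes\mu$ identifies this number as $2e_*^2$.

\textbf{A positive exponent excludes synchronisation}: Let $g$ have least period $\ell$. Start from $\mu\otimes\mu$, and let $\delta_t\in[-\ell/2,\ell/2)$ represent $X_t'-X_t$ modulo $\ell$. Put $q(z,\delta)=q_\delta(z)/\delta$, with $q(z,0)=g'(z)$. This function is analytic, and is nonconstant in $z$ for each $|\delta|\leq\ell/2$.

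By compactness, $[0,\ell]\times[-\ell/2,\ell/2]$ is covered by finitely many rectangles, on each of which some $\partial_z^iq$ is bounded away from zero, with $1\leq i\leq r$ for a fixed $r$. Recall that if $|f^{(i)}|\geq c$ on an interval, then $\{|f|<\eta\}$ has measure at most $C_i(\eta/c)^{1/i}$ in it. Hence, uniformly in $a\in\R$, $|\delta|\leq\ell/2$ and $0<\eta\leq1$,
\[
\big|\{z\in[0,\ell]:|q(z,\delta)-a|<\eta\}\big|\ \leq\ C\eta^{1/r}.
\]

The event $|\delta_{t+1}|<\eta|\delta_t|$ requires $|q(X_t,\delta_t)-j\ell/\delta_t|<\eta$ for one of a bounded number of integers $j$. Given $\delta_t$, the variable $X_t$ has a uniformly bounded density modulo $\ell$. For $t\geq1$ this holds because $U_t$ is independent of $(\delta_t,X_{t-1})$. For $t=0$ it holds because the density of $\mu$ modulo $\ell$ lies between two positive constants. By induction $\delta_t\neq0$ almost surely, and
\[
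\PP\big(|\delta_{t+1}|<\eta|\delta_t|\big)\ \leq\ C'\eta^{1/r}.
\]
Also $|\delta_{t+1}|\leq\sup|g'|\,|\delta_t|$. So the variables $\zeta_t=\log(|\delta_{t+1}|/|\delta_t|)$ are uniformly integrable.

If the system synchronises, then $\delta_t\to0$ in probability, and so $\zeta_t-\log|g'(X_t)|\to0$ in probability. Therefore $\E[\zeta_t]\to\lambda$. On the other hand, for every $T$,
\[
\sum_{t<T}\E[\zeta_t]\ \leq\ \log\ell-\E\big[\log|\delta_0|\big]\ <\ \infty ,
\]
since $\delta_0$ has a bounded density. Thus $\lambda\leq0$. \qed

\end{document}
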